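\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\re}{Re}

\title{A Markov-Type Curvature Inequality for Quasiconvex Polynomials and Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a nonconstant polynomial of degree at most $d$, $d\ge2$, which is quasiconvex on a neighborhood of the ball of radius $R$ about $x$. Suppose that $f\le f(x)$ on some ball of radius $r$ inside that ball. We prove that $f\le f(x)$ on a ball of radius $d^{-C}r^3/R^2$ which has $x$ on its boundary, where $C$ is an absolute constant. Thus the curvature of the level surfaces grows at most polynomially with the degree, in every dimension, and even where the gradient vanishes. For real analytic functions the same holds with the degree replaced by the logarithm of a ratio of two oscillations of $f$. We apply this to programs with analytic quasiconvex objective function and convex feasible set containing no unconstrained minimizer. We obtain characterizations of the solution set with no assumption on the gradient and, for closed feasible sets, the rate $O(1/N)$ for the normalized gradient method with a small constant step. For rational functions the curvature can be exponential in the degree.
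\end{abstract}

\section{Introduction}

Mangasarian \cite{man88} showed in 1988 that a smooth convex objective function has the same gradient at all solutions of a convex program, and he used this fact to describe the solution set through one known solution. For a continuously differentiable quasiconvex objective function, Ivanov \cite{iva18} arrived at two alternatives: (I) the normalized gradient exists and is constant on the solution set; (II) every solution is a stationary point. His descriptions of the solution set need either alternative (I) or an additional pseudoconvexity assumption.

So the normalized gradient takes the place of the gradient in quasiconvex programming. To use it in estimates and algorithms, one must know how fast it can turn, that is, how curved a level surface can be. The usual bound is $\norm{\nabla^2f}/\norm{\nabla f}$. For a convex polynomial with a bounded sublevel set, Markov's inequality controls the numerator and convexity controls the denominator. This yields a bound which is polynomial in the degree. For a quasiconvex polynomial the argument breaks down, because the gradient can be arbitrarily small, or zero, far from the minimizers.

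We show that the conclusion survives. Theorem \ref{main} says that if a sublevel set of a nonconstant quasiconvex polynomial of degree at most $d$ contains a ball of radius $r$ inside $B(x,R)$, where $x$ is a point of the corresponding level set and $B(x,R)$ lies in the domain, then it contains a ball of radius
\[
d^{-C}r^3/R^2
\]
touching the level set at $x$. The constant $C$ is absolute; we do not determine its best value. The bound involves neither the coefficients, nor the dimension, nor the gradient. The theorem has a version for real analytic functions, which applies at every point that is not a global minimizer.

Section \ref{s2} contains the main work, which is done in two variables by means of potential theory. Roughly speaking, whenever the curvature drops by a large fixed factor from one scale to a larger one, the growth exponent of the function must increase by a fixed factor. This can happen only $O(\log d)$ times. Section \ref{s3} gives the theorem in $\R^n$ and examples, Section \ref{s4} treats quasiconvex programs, and Section \ref{s5} discusses related results.

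\section{Quasiconvex Functions of Two Variables}\label{s2}

\begin{definition}
A function $f$ on a convex set is {\it quasiconvex} iff its value at each point of a segment $[x,y]$ is at most $\max\{f(x),f(y)\}$. Equivalently, its sublevel sets are convex.
\end{definition}

Unless stated otherwise, $C$ and $c$ denote positive absolute constants, which may change from line to line. We start with three standard facts of potential theory (see \cite{hor,ran}).

\begin{lemma}\label{half}
Let $B\ge0$.

{\rm (a)} Let $w$ be subharmonic near the disk $|\lambda|\le\varrho$, $\varrho\ge2$. Suppose that $w\le B$ on the disk and $w\le\omega$ on $[-\varrho,\varrho]$, where $\omega\ge0$ is continuous. Then
\[
w(i)\le\int_{-\varrho}^{\varrho}\frac{\omega(s)}{1+s^2}\,ds+\frac{CB}{\varrho}.
\]

{\rm (b)} Let $w\le B$ be plurisubharmonic on a ball in $\C^n$ of radius $\varrho$ with real center, and let $w\le0$ at its real points. Then $w(a+ib)\le CB\norm b/\varrho$ on the concentric ball of radius $\varrho/4$.
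\end{lemma}
\begin{proof}
The harmonic measure of the upper half-disk at $i$ gives the arc a mass at most $C/\varrho$. On the diameter it is dominated by the harmonic measure of the half-plane. This proves (a). For (b), apply (a) to $w(a+\lambda b)$ on the disk of radius $\varrho/(2\norm b)$.
\end{proof}

\begin{lemma}[{\cite[Theorem 4.1.9]{hor}}]\label{comp}
Let a sequence of plurisubharmonic functions $u_j$ on a domain be locally uniformly bounded above, and suppose that it does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a plurisubharmonic function $U\not\equiv-\infty$. Along it, $\limsup\max_Eu_j\le\max_EU$ for each compact set $E$.
\end{lemma}

\begin{lemma}\label{cartan}
Let $\Omega\subseteq\C$ be a domain, $E\subset\Omega$ a compact set and $J\subset\Omega$ a compact segment. There is $C=C(\Omega,E,J)$ such that every subharmonic $w\le0$ on $\Omega$ with $\max_Ew\ge-1$ satisfies $\int_Je^{-w/C}\le C$.
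\end{lemma}
\begin{proof}
By Lemma \ref{comp} these functions form a bounded family in $L^1_{\rm loc}$. Hence, on a fixed neighborhood of $J$, each is the sum of a uniformly bounded harmonic function and the logarithmic potential of a measure of mass at most some $C_0$. By Jensen's inequality, $\int_Je^{-w/(2C_0)}$ is bounded by a constant multiple of $\sup_y\int_J(1+|s-y|^{-1/2})\,ds$.
\end{proof}

\begin{definition}
Let $d\ge2$ be real. A function $F(x,z)$ is {\it $d$-admissible} iff it is holomorphic near the bidisk $|x|,|z|\le2$, satisfies $|F|\le e^d$ on the bidisk, is real and quasiconvex on the square $[-1,1]^2$, and on this square
\[
F(0,0)=0,\qquad F(x,z)\ge0\ \text{ for }z\ge0,\qquad F(\pm1,-1)\le-1 .
\]
\end{definition}

Let $F$ be $d$-admissible. Then $F(x,-1)\le-1$ for $x\in[-1,1]$. Put
\[
\varphi(x):=\min\{t\in[0,1]\mid F(x,-t)\le0\}.
\]
The function $\varphi$ is convex and continuous, and $0\le\varphi(x)\le|x|$. In the square, $F\le0$ below the curve $z=-\varphi(x)$, $F=0$ on it, and $F\ge0$ above it. For points $A$, $P$, $Q$ of the square, quasiconvexity gives
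\begin{equation}\label{seg}
P\in[A,Q],\quad F(P)\ge0\ge F(Q)\quad\Rightarrow\quad|F(P)|\le|F(A)|.
\end{equation}
Our aim is the estimate $\varphi(x)\le d^Cx^2$.

\begin{lemma}\label{mono}
For $|x|\le1/2$ the function $F(x,\cdot)$ is nondecreasing on $[-c/d^2,1]$.
\end{lemma}
\begin{proof}
Let $M\ge1$ be the maximum of $|F(x,\cdot)|$ on $[-1,-\varphi(x)]$. Apply Lemma \ref{half}(b) to $\log|F(x,-\varphi(x)-y^2)/M|$ on $|y|<1/2$. We get $|F(x,z)|\le eM$ for complex $z$ with $|z+\varphi(x)|\le c/d^2$. By Schwarz's lemma, $|F(x,z)|<M$ on the concentric disk which is three times smaller. So $F(x,\cdot)$ attains its minimum over $[-1,1]$ below $-c/(3d^2)$. A quasiconvex function of one variable is nondecreasing to the right of a minimizer.
\end{proof}

For $\tau\le0$ and $\sigma\le0$ denote
\[
m(\tau):=\log\max_{|z|=e^\tau}|F(0,z)|,\qquad
g(\sigma):=\log\max\Big\{1,\ \max_{e^\sigma\le|x|\le1}\frac{\varphi(x)}{x^2}\Big\}.
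\]
The function $m$ is convex and $m(0)\ge0$. Its right derivative satisfies $1\le m'\le2d$, because $F(0,0)=0$ and $|F|\le e^d$. In particular, $m(\tau)\ge2d\tau$.

The function $g$ is nonincreasing and $g(0)=0$. It is $1$-Lipschitz, since $\varphi(\pm r)/r$ is nondecreasing in $r$. Therefore
\[
\tau(\sigma):=2\sigma+g(\sigma)
\]
is a bijection of $(-\infty,0]$ with slopes in $[1,2]$, and
\[
\varphi(\pm e^\sigma)\le e^{\tau(\sigma)},\qquad 2\sigma\le\tau(\sigma)\le-g(\sigma).
\]
For $0<\gamma<\sup g$ let $\sigma_\gamma$ be the largest solution of $g(\sigma)=\gamma$. At $\sigma=\sigma_\gamma$ we have $\varphi(\pm e^\sigma)=e^{\tau(\sigma)}$ for at least one of the signs.

Lemmas \ref{select}--\ref{slow} form a proof by contradiction. In them we assume that there is a sequence of admissible functions, with parameters $d$ that may vary, and numbers $G$ such that
\begin{equation}\label{contra}
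G<\sup g,\qquad T:=(G/\log d)^{1/3}\to\infty .
\end{equation}
We suppress the index of the sequence, discard finitely many terms when needed, and write $o(1)$ for quantities tending to zero along it.

\begin{lemma}\label{select}
There are $\gamma_0\in[G/3,2G/3]$ and $k\ge1$ such that the following holds uniformly for all $\sigma$ with $|g(\sigma)-\gamma_0|\le10T$, where $\tau=\tau(\sigma)$:
\[
m'(\tau)=(1+o(1))k,\qquad \log|F(x,z)|\le m(\tau)+Ck\quad\text{for complex }|x|\le e^\sigma,\ |z|\le e^\tau .
\]
\end{lemma}
\begin{proof}
The Stieltjes measure of the nondecreasing function $\log m'(\tau(\sigma))$ has mass at most $\log 2d$. Consider its image under $g$. By the weak type maximal inequality, the points $\gamma$ for which some interval $[\gamma-t,\gamma+t]$ carries mass greater than $t/T^2$ form a set of length at most $CT^2\log d=o(G)$. Take $\gamma_0\in[G/3,2G/3]$ outside this set and put $k=m'(\tau(\sigma_{\gamma_0}))$. Then
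\begin{equation}\label{temp}
\big|\log m'(\tau(\sigma))-\log k\big|\le|g(\sigma)-\gamma_0|/T^2\quad\text{for all }\sigma\le0,
\end{equation}
which gives the first claim.

For the second one, write $z=y^2$ and $(x,y)=a+ib$ with $a,b\in\R^2$. Consider
\[
w(\lambda)=\log\big|F\big(a_1+\lambda b_1,(a_2+\lambda b_2)^2\big)\big|-m(\tau),\qquad|\lambda|\le\varrho:=e^{-\tau/2}/6 .
\]
Here $\varrho\ge2$, since $\tau\le-G/4$. Put $q=1+|\lambda|$. The argument $(x',z')$ of $F$ satisfies $|x'|\le qe^\sigma\le1/3$ and $|z'|\le q^2e^\tau\le1/9$. Hence $w\le d+2d|\tau|$.

For real $\lambda$ we have $z'\ge0$, and $(x',z')$ is the midpoint of $(2x',-\varphi(2x'))$ and $(0,2z'+\varphi(2x'))$. Moreover, $2z'+\varphi(2x')\le6q^2e^\tau<1$. With $t=\log(6q^2)$, it follows from (\ref{seg}) and (\ref{temp}) that
\[
w(\lambda)\le m(\tau+t)-m(\tau)\le kt\,e^{(10T+t)/T^2}\le Ck\sqrt q .
\]
Lemma \ref{half}(a) now gives $w(i)\le Ck+Cd(1+|\tau|)e^{\tau/2}$. The last term is $o(1)$.
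\end{proof}

Let $|\gamma-\gamma_0|\le2T$ and $s=\sigma_\gamma$. To {\it rescale at $\gamma$} means to replace $(x,z)$ by $(\pm e^sx,e^{\tau(s)}z)$ and to put
\[
u:=\big(\log|F|-m(\tau(s))\big)/k .
\]
We keep the letters $F$, $\varphi$, $g$, $\tau$, $m$ for the rescaled objects. Thus the new $g(\sigma)$ is the old $g(s+\sigma)-\gamma$, again $\tau(\sigma)=2\sigma+g(\sigma)$, and $m(\tau)=\max_{|z|=e^\tau}u(0,z)$. With a suitable choice of the sign,
\[
\varphi(1)=1,\qquad g(0)=m(0)=0,\qquad\varphi(\pm e^\sigma)\le e^{\tau(\sigma)} .
\]
Whenever $|g(\sigma)|\le8T$, Lemma \ref{select} gives
\begin{equation}\label{resc}
m'(\tau(\sigma))=1+o(1),\qquad u\le m(\tau(\sigma))+C\quad\text{for }|x|\le e^\sigma,\ |z|\le e^{\tau(\sigma)} .
\end{equation}
By Lemma \ref{mono}, $F$ is nondecreasing in $z$ on the real part of each such bidisk.

The number
\[
L:=\sup\{\sigma_\gamma-\sigma_{\gamma+1}\mid|\gamma-\gamma_0|\le2T\}
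\]
measures how many scales the curvature needs to drop by the factor $e$. We exclude first a fast drop and then a slow one.

\begin{lemma}\label{fast}
The numbers $L$ have no bounded subsequence.
\end{lemma}
\begin{proof}
Suppose that $L\le L_0$ along a subsequence. In this proof the constants may depend on the subsequence.

{\it Step 1. Choice of the scale.} Let $s$ maximize $g(\sigma)-4(\sigma-\sigma_{\gamma_0})^2/T$. Then $|s-\sigma_{\gamma_0}|\le T/4$, and for some number $\beta$
\[
g(s+\sigma)-g(s)\le-\beta\sigma+4\sigma^2/T\quad\text{for all }\sigma\le -s .
\]
Since $g$ is $1$-Lipschitz, $\beta\le1$. Since $g(s-L_0)\ge g(s)+1$, we have $\beta\ge1/L_0-o(1)>0$. In particular, $s=\sigma_\gamma$ for $\gamma=g(s)$. Rescale at $\gamma$ and pass to a subsequence with $2-\beta\to b\in[1,2)$.

{\it Step 2. The limit.} By (\ref{resc}), the equality $m(0)=0$ and Lemma \ref{comp}, we may assume that $u\to U$ in $L^1_{\rm loc}(\C^2)$, where $U\not\equiv-\infty$ is plurisubharmonic and
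\[
U(x,z)\le\log\max\{|x|^b,|z|\}+C .
\]
The function $\lambda\mapsto U(e^\lambda x,e^{b\lambda}z)-b\re\lambda$ is subharmonic (or identically $-\infty$) and bounded above on $\C$, so it is constant:
\begin{equation}\label{hom}
U(e^\lambda x,e^{b\lambda}z)=U(x,z)+b\re\lambda,\qquad\lambda\in\C .
\end{equation}
We may also assume that $\varphi$ converges locally uniformly on $\R$ to a function $\Phi\ge0$ with $\Phi(1)=1$.

Implication (\ref{seg}) passes to the limit in the following form. Let $P$ lie strictly above the curve $z=-\Phi(x)$, let $Q$ lie strictly below it, and let $P\in[A,Q]$. Then $U(P)\le U(A)$. Indeed, take $t>U(A)$. By upper semicontinuity and Lemma \ref{comp}, eventually $u\le t$ on a fixed neighborhood of $A$. By (\ref{seg}), eventually $u\le t$ on a fixed real neighborhood of $P$. Lemma \ref{half}(b) gives $u\le t+C\norm{\operatorname{Im}(x,z)}$ on a fixed complex neighborhood of $P$. Hence $U(P)\le t$.

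{\it Step 3. The contradiction.} Put $\psi(\zeta)=U(1,\zeta)$. By (\ref{hom}), $\psi\not\equiv-\infty$. Being subharmonic, $\psi$ is not identically $-\infty$ on any segment.

Step 2, applied to vertical segments, shows that $\psi$ is nondecreasing on $(-1,\infty)$ and that $U(-1,\cdot)$ is nondecreasing on $(0,\infty)$. Next, let $\zeta\in(-1,0]$, $A=(e^{-t},e^{-bt}\zeta)$ and $Q=(2,-\Phi(2)-1)$. The segment $[A,Q]$ meets the line $x=1$ at a height $\zeta_t$, which tends to $\zeta$ as $t\downarrow0$. For small $t>0$ we obtain
\begin{equation}\label{strict}
\psi(\zeta_t)\le\psi(\zeta)-bt .
\end{equation}

Let $b=1$. Then (\ref{hom}) with $\lambda=\pi i$ gives $U(-1,\zeta)=\psi(-\zeta)$. So $\psi$ is both nondecreasing and nonincreasing on $(-1,0)$. It is therefore a finite constant there, contrary to (\ref{strict}) with $\zeta=-1/2$.

Let $1<b<2$. Inequality (\ref{strict}) with $\zeta=0$ gives
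\[
\psi(-\delta)\le\psi(0)-c\delta\quad\text{for }0\le\delta\le\delta_0
\]
with some $\delta_0>0$. In particular, $\psi(0)$ is finite. By (\ref{hom}) with $\lambda=2\pi i$, the function $\psi$ is invariant under rotation through the angle $2\pi b$. If $b=3/2$, then $\psi(\delta)=\psi(-\delta)<\psi(0)$, contrary to monotonicity.

For every other $b$, finitely many rotated copies of the negative half-axis divide the plane into sectors of opening less than $\pi$. Turn one such sector into the position $|\arg\zeta|\le\theta<\pi/2$, and take $1<p<\pi/(2\theta)$. For large $C$ the inequality
\[
\psi(\zeta)-\psi(0)\le-c\re\zeta+C\re\zeta^p
\]
holds on the boundary of the part of the sector where $|\zeta|\le\delta_0$. By the maximum principle it holds inside. Thus $\psi<\psi(0)$ on a punctured neighborhood of $0$, which is impossible for a subharmonic function.
\end{proof}

\begin{lemma}\label{slow}
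The numbers $L$ do not tend to infinity.
\end{lemma}
\begin{proof}
Suppose that they do. Choose $\gamma$ with $|\gamma-\gamma_0|\le2T$ and
\[
T':=\min\{T,\sigma_\gamma-\sigma_{\gamma+1}\}\to\infty,
\]
and rescale at $\gamma$. Take $s_1>0$ with $g(s_1)=-2$, and put $\Sigma=[-T',s_1+T']$. Fix a large number $\Lambda\ge4$. The constants below do not depend on $\Lambda$.

{\it Step 1. Growth along parabolas.} On $\Sigma$ we have $-T-2\le g\le1$. If $\sigma\in\Sigma$, then each number in $[2\sigma,2\sigma+3]$ equals $\tau(\sigma')$ for some $\sigma'$ with $|\sigma'-\sigma|\le T+5$. For the number $2\sigma+3$ we have $\sigma'\ge\sigma$. So (\ref{resc}) shows that the convex function $N(\sigma):=m(2\sigma)$ has slopes $2+o(1)$ on $\Sigma$, and that $u\le N(\sigma)+C$ for $|x|\le e^\sigma$, $|z|\le e^{2\sigma+3}$. For $\sigma\in\Sigma$ denote
\[
W(\sigma;\zeta,\varrho):=\max\{u(x,-\xi x^2)\mid x,\xi\in\C,\ |x|=e^\sigma,\ |\xi-\zeta|\le\varrho\}.
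\]
By the three circles theorem, $W$ is convex in $\sigma$ and in $\log\varrho$. Let $\zeta\in[0,1]$. The maximum principle for the bidisk gives $W(\sigma;\zeta,4)\ge N(\sigma)$, while $W(\sigma;\zeta,8)\le N(\sigma)+C$. Therefore, for $0<\varrho\le\varrho'\le4$,
\begin{equation}\label{doub}
0\le W(\sigma;\zeta,\varrho')-W(\sigma;\zeta,\varrho)\le C\log(\varrho'/\varrho),\qquad|W(\sigma;\zeta,\varrho)-N(\sigma)|\le C/\varrho .
\end{equation}

{\it Step 2. Windows.} Put $\kappa(\sigma)=e^{-2\sigma}\varphi(e^\sigma)$. We have $e^{-\sigma}\le\kappa(\sigma)\le1$ for $\sigma\ge0$, and $\kappa(\sigma)\le e^{-2}$ for $\sigma\ge s_1$. For integers $0\le n\le\lceil s_1\rceil$ let $\kappa_n$ be a median of $\kappa$ on $[n,n+1]$, and let $\mu(n)=\min\{\kappa_0,\dots,\kappa_n\}$. Interpolate $\mu$ linearly, and keep it constant after $\lceil s_1\rceil$. Its total decrease lies between $1/5$ and $1$.

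Starting from $0$, cut off consecutive intervals $I=[t,t+\ell]$, called windows, such that
\[
h\ell=\Lambda,\qquad\text{where }h:=\mu(t)-\mu(t+\ell),
\]
until $\mu$ reaches its final value. Since $\ell\ge\Lambda$, there are finitely many windows. Put $I^*=[t-3\ell,t+4\ell]$.

Given a point $s$ and a number $\ell_0>0$, consider the windows with $\ell\ge\ell_0$ and ${\rm dist}(s,I^*)\le7\ell_0$. Windows do not overlap, so at most $C$ of these have their length in any given dyadic range. Hence their numbers $h$ sum to at most $C\Lambda/\ell_0$.

We use this twice. First, if $I^*\not\subseteq\Sigma$, then $I^*$ contains an endpoint of $\Sigma$ and $\ell\ge cT'$. These windows contribute $o(1)$ to $\sum h$, and we discard them. Second, select a shortest remaining window, discard all others whose enlargements meet its enlargement, and repeat. The selected windows have disjoint enlargements $I^*\subseteq\Sigma$, and
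\begin{equation}\label{sumh}
\sum_{I\ \rm selected}h\ge c .
\end{equation}

For a selected window put $\zeta_I=\mu(t+\ell)$ and $W_I(\sigma)=W(\sigma;\zeta_I,h)$. Let $p_I^-$ and $p_I^+$ be the slopes of the chords of $W_I$ over $[t-2\ell,t-\ell]$ and $[t+2\ell,t+3\ell]$. Then $p_I^-\le p_I^+$, and by (\ref{doub})
\begin{equation}\label{slopes}
|p_I^\pm-2|\le C/\Lambda+o(1).
\end{equation}
In particular, we may assume that $p_I^-\ge1$. In Steps 3 and 4 we prove that
\begin{equation}\label{gain}
p_I^+-p_I^-\ge c\,h/\sqrt\Lambda .
\end{equation}

{\it Step 3. Choice of two parabolas.} Put $V_\zeta(\sigma)=W(\sigma;\zeta,0)$. Let $q(\zeta)$ be the sum of $|V_\zeta(\sigma)-W_I(\sigma)|$ over the four points $\sigma=t-2\ell$, $t-\ell$, $t+2\ell$, $t+3\ell$. We claim that
\begin{equation}\label{avg}
\frac1\varrho\int_{\zeta_I}^{\zeta_I+\varrho}q(\zeta)\,d\zeta\le C\big(1+\log(\varrho/h)\big),\qquad h\le\varrho\le2 .
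\end{equation}
Fix one of the four points $\sigma$, and take an $x$ at which the maximum $W(\sigma;\zeta_I,\varrho)$ is attained. For $|\zeta-\zeta_I|\le\varrho$ we have $u(x,-\zeta x^2)\le V_\zeta(\sigma)\le W(\sigma;\zeta_I,\varrho)$. By (\ref{doub}), the subharmonic function $\zeta\mapsto u(x,-\zeta x^2)$ is at most $W(\sigma;\zeta_I,\varrho)+C$ on the disk of twice that radius. By Lemma \ref{cartan}, its mean over $[\zeta_I,\zeta_I+\varrho]$ is at least $W(\sigma;\zeta_I,\varrho)-C$. Using (\ref{doub}) once more, we get (\ref{avg}).

By (\ref{avg}) and the weak type maximal inequality, there is a set of points $\alpha\in[\zeta_I,\zeta_I+h]$, of measure at least $h/2$, such that
\begin{equation}\label{good}
\frac1\delta\int_\alpha^{\alpha+\delta}q(\zeta)\,d\zeta\le C\big(1+\log^+(\delta/h)\big)\quad\text{for all }0<\delta\le1 .
\end{equation}
The interval $[\zeta_I,\zeta_I+h]$ is covered by at most $2\ell$ intervals $[\mu(n+1),\mu(n)]$ with $[n,n+1]$ meeting $I$. Put $\beta=h/(5\ell)$. For one such $n$, some $\alpha$ with property (\ref{good}) satisfies $\mu(n+1)\le\alpha<\mu(n)-\beta$. Consequently
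\[
\kappa_{n+1}\le\alpha,\qquad\kappa_n>\alpha+\beta .
\]

For $j=0,1,\dots$ consider the sets
\[
E_j=\{\sigma\in[n,\,n+1+2^j\sqrt\beta]\mid\kappa(\sigma)>\alpha+4^j\beta\}.
\]
We have $|E_0|\ge1/2$, and $E_j$ is empty once $\alpha+4^j\beta\ge1$. Let $j$ be the first index with $|E_{j+1}|<|E_j|/2$, and put $\delta=4^j\beta$. Then $\alpha+\delta<1$, and the set
\[
E=\{\sigma\in E_j\mid\kappa(\sigma+\sqrt\delta)\le\alpha+4\delta\}\subseteq[n,n+2]
\]
has measure at least $|E_j|-|E_{j+1}|\ge2^{-j-2}$. By (\ref{good}) we can choose
\[
\zeta\in[\alpha,\alpha+\delta/3],\quad\zeta'\in[\alpha+2\delta/3,\alpha+\delta]\quad\text{with}\quad q(\zeta),\,q(\zeta')\le C(j+1).
\]

{\it Step 4. Comparison of the two parabolas.} Put
\[
p=p_I^-,\qquad\eta=(j+1)(p_I^+-p_I^-+1/\ell).
\]
Let $\xi\in\{\zeta,\zeta'\}$. By convexity, the slopes of $V_\xi$ on $[t-\ell,t+2\ell]$ differ from $p$ by at most $C\eta$. So there is a number $a_\xi$ with $|V_\xi(\sigma)-a_\xi-p\sigma|\le C\eta$ on $[n-2,n+3]$. Hence $v_\xi(\sigma):=u(e^\sigma,-\xi e^{2\sigma})$ satisfies
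\begin{equation}\label{up}
v_\xi(\sigma)\le a_\xi+p\sigma+C\eta\quad\text{on }[n-2,n+3].
\end{equation}
The subharmonic function $u(e^\lambda,-\xi e^{2\lambda})-a_\xi-p\re\lambda$ is at most $C\eta$ on the strip $n-2<\re\lambda<n+3$. It is at least $-C\eta$ at some point of the segment $[n-\pi i,n+\pi i]$. By Lemma \ref{cartan}, every set $E'\subseteq[n,n+2]$ of positive measure contains a point $\sigma$ with
\begin{equation}\label{low}
v_\xi(\sigma)\ge a_\xi+p\sigma-C\eta\log(4/|E'|).
\end{equation}

On at least half of $[n+1,n+2]$ we have $\kappa\le\alpha$. There both parabolas lie in $\{F\le0\}$, and monotonicity in $z$ gives $v_{\zeta'}\ge v_\zeta$. From (\ref{up}) and (\ref{low}) we get
\begin{equation}\label{one}
a_{\zeta'}\ge a_\zeta-C\eta .
\end{equation}

Now let $\sigma\in E$. Put $x=e^\sigma$, $r_0=e^{-\sqrt\delta/100}$, $r_1=e^{\sqrt\delta}$, and
\[
A=(r_0x,-\zeta r_0^2x^2),\qquad Q=(r_1x,-(\alpha+4\delta)r_1^2x^2).
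\]
By the definition of $E$, we have $F(Q)\le0\le F(x,-\zeta'x^2)$. With $\theta=(1-r_0)/(r_1-r_0)\le1/100$, the segment $[A,Q]$ passes through the point $(x,-\zeta''x^2)$, where
\[
\zeta''=\zeta+\zeta(1-r_0)(r_1-1)+\theta(\alpha+4\delta-\zeta)r_1^2\le\zeta+\frac{2\delta}{100}+\frac{4e^2\delta}{100}\le\zeta' .
\]
Monotonicity in $z$ and (\ref{seg}) give $v_{\zeta'}(\sigma)\le v_\zeta(\sigma-\sqrt\delta/100)$. Applying (\ref{low}) with $E'=E$, and then (\ref{up}), we find
\[
a_{\zeta'}\le a_\zeta-p\sqrt\delta/100+C(j+1)\eta .
\]
Together with (\ref{one}) and $p\ge1$ this yields
\[
2^j\sqrt\beta\le C(j+1)^2(p_I^+-p_I^-+1/\ell).
\]
Since $\sqrt\beta=\sqrt{\Lambda/5}\,/\ell$ and $1/\ell=h/\Lambda$, inequality (\ref{gain}) follows for large $\Lambda$.

{\it Step 5. Summation.} Let $I$ and $I'$ be consecutive selected windows, with $I$ on the left, and put $\varrho=|\zeta_I-\zeta_{I'}|+h+h'\le3$. The disk of radius $\varrho$ about either of $\zeta_I$, $\zeta_{I'}$ contains both of the disks which define $W_I$ and $W_{I'}$. By (\ref{doub}),
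\[
|W_I-W_{I'}|\le C\varrho/\min\{h,h'\}=C\varrho\max\{\ell,\ell'\}/\Lambda\quad\text{on }\Sigma .
\]
The interval $[t+3\ell,t'-2\ell']$ has length at least $\ell+\ell'$. Over it the chord of $W_I$ has slope at least $p_I^+$, and the chord of $W_{I'}$ has slope at most $p_{I'}^-$. Therefore $p_I^+\le p_{I'}^-+C\varrho/\Lambda$.

The points $\zeta_I$ decrease from left to right, so the numbers $\varrho$ sum to at most $3$. Using (\ref{sumh}) and (\ref{gain}), and then (\ref{slopes}) for the first and the last selected window, we obtain
\[
\frac c{\sqrt\Lambda}\le\sum_{I\ \rm selected}(p_I^+-p_I^-)\le\frac C\Lambda+o(1).
\]
This is false for a sufficiently large fixed $\Lambda$.
\end{proof}

\begin{theorem}\label{plane}
There is an absolute constant $C$ such that $\varphi(x)\le d^Cx^2$ on $[-1,1]$ for every $d$-admissible function.
\end{theorem}
\begin{proof}
Lemmas \ref{fast} and \ref{slow} contradict each other, so no sequence satisfies (\ref{contra}). Thus $\sup g\le C\log d$.
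\end{proof}

\section{Curvature of Level Sets in $\R^n$}\label{s3}

From now on, $\Gamma\subseteq\R^n$ is open and convex, and $f:\Gamma\to\R$ is real analytic, quasiconvex and nonconstant. We write $B(x,R)$ for the closed Euclidean ball.

For each $t$, the open convex set $\{f<t\}$ is dense in the interior of $\{f\le t\}$, since $f$ is not constant on any open set. An open convex set is the interior of its closure. Hence
\begin{equation}\label{int}
{\rm int}\,\{f\le t\}=\{f<t\}.
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $d\ge2$ and $B(a,r)\subseteq B(x,R)\subset\Gamma$, $r>0$. Suppose that one of two conditions holds:

{\rm (i)} $f$ is a polynomial of degree at most $d$, and $f\le f(x)$ on $B(a,r)$;

{\rm (ii)} for some $\varepsilon>0$ we have $f\le f(x)-\varepsilon$ on $B(a,r)$, and $f$ extends holomorphically to a neighborhood of the closed complex ball of radius $2R$ about $x$, with $|f-f(x)|\le e^d\varepsilon$ on that ball.

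\noindent Then there is exactly one unit vector $\nu(x)$ such that
\begin{equation}\label{normal}
y\in\Gamma,\quad\nu(x)^T(y-x)\ge0\quad\Rightarrow\quad f(y)\ge f(x).
\end{equation}
It equals $\nabla f(x)/\norm{\nabla f(x)}$ if $\nabla f(x)\ne0$. Moreover,
\begin{equation}\label{ball}
f\le f(x)\quad\text{on }B(x-\rho\nu(x),\rho),\qquad\text{where }\rho=d^{-C}r^3/R^2 .
\end{equation}
\end{theorem}
\begin{proof}
By (\ref{int}), the open convex set $\{f<f(x)\}$ contains the interior of $B(a,r)$. Separating it from $x$, we get a unit vector $\nu$ with property (\ref{normal}), and $\nu^T(x-a)\ge r$.

Put $(a',r')=((x+a)/2,r/4)$ in case (i), and $(a',r')=(a,r)$ in case (ii). For a unit vector $v\perp\nu$ consider
\[
F(\xi,z)=f\big(x+\xi r'v+z(x-a')\big)-f(x).
\]
In case (ii), $F/\varepsilon$ is $d$-admissible.

In case (i), $F\le0$ on the triangle with vertices $(0,0)$, $(\pm4,-2)$, and $F(0,-2)<0$. Let $P$ be a point among $(\pm1,-1)$ at which $F$ is largest, and put $\varepsilon=-F(P)$. The disk of radius $1/3$ about $P$ lies in the triangle. Its part where $F<-\varepsilon$ is convex and misses $P$. So $|F|\le\varepsilon$ on a half-disk, and hence on a square of side $1/5$ parallel to the axes. Chebyshev's bound for the growth of polynomials, applied in each variable, gives $|F|\le e^{Cd}\varepsilon$ on the bidisk of radius $2$. Thus $\varepsilon>0$, and $F/\varepsilon$ is $Cd$-admissible.

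In both cases Theorem \ref{plane} provides $K=d^C\ge1$ such that
\begin{equation}\label{parab}
w\perp\nu,\quad K\norm w^2/r'^2\le t\le1\quad\Rightarrow\quad f\big(x+w-t(x-a')\big)\le f(x).
\end{equation}
Let $\rho=r'^3/(8KR^2)$ and $y\in B(x-\rho\nu,\rho)$. Put $H=\nu^T(x-a')\in[r',R]$, and write $y=x+w-t(x-a')$ with $w\perp\nu$. Then $0\le t\le2\rho/H\le1$ and $\norm{y-x}^2\le2\rho tH$. Hence
\[
\norm w^2\le4\rho tH+2t^2R^2\le8\rho tR^2/r'=tr'^2/K .
\]
So (\ref{parab}) applies, and (\ref{ball}) follows after enlarging $C$.

By (\ref{int}), $f<f(x)$ inside this ball. Therefore $\nu$ is the only unit vector with property (\ref{normal}). Finally, $x$ maximizes $f$ on the ball, so $\nabla f(x)$ is a nonnegative multiple of $\nu$.
\end{proof}

Suppose that $x$ is not a global minimizer of $f$. On a segment from $x$ to a point with a smaller value, $f$ is analytic, nonconstant and at most $f(x)$. So smaller values occur arbitrarily close to $x$. Consequently condition (ii) holds for suitable $a$, $r$, $R$, $d$, and these can be chosen to serve all points near $x$ too. Thus $\nu$ is defined everywhere off the set of global minimizers, and $\rho$ is locally bounded away from zero there.

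\begin{corollary}\label{coco}
Let $y$ satisfy the hypotheses of Theorem \ref{main}, and let $\rho$ be the resulting radius. Then every $x\in\Gamma$ with $f(x)\ge f(y)$ satisfies
\begin{equation}\label{cc}
\frac\rho2\,\norm{\nu(x)-\nu(y)}^2\le\nu(x)^T(x-y).
\end{equation}
In particular, off the set of global minimizers, $\nu$ is locally H\"older continuous with exponent $1/2$, and it is locally Lipschitz on each level set.
\end{corollary}
\begin{proof}
Inside $B(y-\rho\nu(y),\rho)$ we have $f<f(x)$. By (\ref{normal}), this ball lies in the half-space $\nu(x)^T(\,\cdot-x)\le0$. Applying this to the point $y-\rho\nu(y)+\rho\nu(x)$, we get (\ref{cc}), which implies the H\"older estimate. If $f(x)=f(y)$ and $\rho$ serves both points, then adding (\ref{cc}) to the symmetric inequality gives $\rho\norm{\nu(x)-\nu(y)}\le\norm{x-y}$.
\end{proof}

\begin{example}
A power of $d$ is necessary. Let $d$ be even, $f=x_1^d+x_2^d$, $x=(1,1)$, $a=0$, $r=1$ and $R=3$. The level curve has curvature $(d-1)/\sqrt2$ at $x$. So the constant in (\ref{ball}) is at least $1$.
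\end{example}

\begin{example}\label{rat}
For rational functions there is no polynomial bound, even if they are convex. Let $\chi(t)=t^2/(1+t^2)$. Integration by parts gives
\[
\int_0^\infty t^{-1/2}\chi''(t)\,dt=\frac34\int_0^\infty t^{-5/2}\chi(t)\,dt>0 .
\]
Comparing with Riemann sums in the variable $\log t$, we can fix $q>1$ such that $\sum_{j\in\mathbb Z}q^{j/2}\chi''(q^jt)>0$ for all $t\ne0$. As $j$ increases, the terms change sign once, from plus to minus. So the sums over $j\le N$ are positive too. Since $\chi''\le2$, the function
\[
f(x_1,x_2)=x_2+x_1^2\sum_{j<0}q^{j/2}+\sum_{j=0}^Nq^{-3j/2}\chi(q^jx_1)
\]
is convex. It is rational of degree at most $2N+4$. The set $\{f\le0\}$ contains a disk which does not depend on $N$, but its curvature at the origin is at least $2q^{N/2}$.
\end{example}

\begin{example}
The regularity in Corollary \ref{coco} cannot be improved. For $y\in\R^2$ and $w\in\R$ let $P=w^3+\norm y^4w+y_1^6$. The level sets of $P$ are graphs $w=\omega_t(y)$. The Hessian of $\omega_t$, regarded as a function of $(y,w)\ne0$, is continuous and invariant under $(y,w)\mapsto(sy,s^2w)$, $s>0$. So it is bounded. Therefore the polynomial
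\[
f(y,z)=P(y,z+M\norm y^2)
\]
is quasiconvex on $\R^3$ for large $M$. The origin is stationary and is not a global minimizer, but it minimizes $f$ on $\{z\ge0\}$. This is alternative (II).

The function $\omega_0$ is homogeneous of degree two. It is not a quadratic form, because $\omega_0(y_1,1)\sim-y_1^6$ as $y_1\to0$. Hence the level surface is not twice differentiable at the origin. At $y=(s,0)$, the slope $\partial\omega_t/\partial y_1$ equals $-6s$ for $w=0$ and $-5s/2$ for $w=s^2$. Hence the H\"older exponent $1/2$ is sharp.
\end{example}

\begin{example}
Analyticity cannot be replaced by $C^\infty$ smoothness. The following is a smooth variant of Example 4 in \cite{iva18}. Let $\theta(t)=e^{-1/t}$ for $t>0$ and $\theta(t)=0$ otherwise. On $(-1/2,1/2)^2$ the function $\theta(x_1)+\theta(x_2)-\theta(-x_1)\theta(-x_2)$ has convex sublevel sets. Its sublevel set at height $0$ is $\{x_1\le0,\ x_2\le0\}$, which has a corner.
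\end{example}

\section{Characterizations and Approximation of Solutions}\label{s4}

Let $f$ be as in Section \ref{s3}, and let $S\subseteq\Gamma$ be convex. Consider the problem

\bigskip
Minimize $f(x)\quad$ subject to $\quad x\in S$. \hfill (P)
\bigskip

\noindent
Denote its solution set by $\bar S$. In this section $\bar x\in\bar S$ is a solution which does not minimize $f$ on all of $\Gamma$. The numbers $R$ and $\rho$ are those of Theorem \ref{main} at $\bar x$. Nothing is assumed about $\nabla f(\bar x)$.

\begin{theorem}\label{char}
For every $x\in S$ we have $\rho\norm{\nu(x)-\nu(\bar x)}^2\le2\nu(x)^T(x-\bar x)$. Furthermore,
\begin{align*}
\bar S&=\{x\in S\mid\nu(x)^T(\bar x-x)\ge0\}\\
&=\{x\in S\mid\nu(x)=\nu(\bar x),\ \nu(\bar x)^T(x-\bar x)=0\}.
\end{align*}
\end{theorem}
\begin{proof}
The inequality is (\ref{cc}). If $x\in\bar S$, then $S$ misses the interior of the ball (\ref{ball}) at $x$. Since $S$ is convex,
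\begin{equation}\label{vi}
\nu(x)^T(y-x)\ge0\quad\text{for all }y\in S .
\end{equation}
So $\bar S$ is contained in the first set. By (\ref{cc}), the first set is contained in the second. By (\ref{normal}), every point $x$ of the second set satisfies $f(\bar x)\ge f(x)$.
\end{proof}

\begin{theorem}\label{alg}
Suppose in addition that $S$ is closed. Let $0<\alpha\le\rho/2$ and $x_0\in S$, and let $x_{j+1}$ be the projection of $x_j-\alpha\nu(x_j)$ on $S$. Then $f(x_j)\to f(\bar x)$. If $M$ is a Lipschitz constant of $f$ on $B(\bar x,R)$ and $D=\norm{x_0-\bar x}^2/\alpha+2\norm{x_0-\bar x}$, then
\[
\min_{0\le j<N}f(x_j)-f(\bar x)\le MD/N\quad\text{for all positive integers }N\ge D/R .
\]
\end{theorem}
\begin{proof}
Put $\nu_j=\nu(x_j)$, $\bar\nu=\nu(\bar x)$, $v_j=\nu_j^T(x_j-\bar x)$, $\Delta_j=x_j-x_{j+1}$ and
\[
\Psi_j=\norm{x_j-\bar x}^2+2\alpha\bar\nu^T(x_j-\bar x).
\]
By (\ref{cc}) and (\ref{vi}), $v_j\ge0$ and $\Psi_j\ge0$. The projection inequality gives
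\[
\norm{x_{j+1}-\bar x}^2\le\norm{x_j-\bar x}^2-2\alpha v_j+2\alpha\nu_j^T\Delta_j-\norm{\Delta_j}^2 .
\]
Using (\ref{cc}) in the last step, we obtain
\begin{align*}
\Psi_{j+1}-\Psi_j&\le-2\alpha v_j+2\alpha(\nu_j-\bar\nu)^T\Delta_j-\norm{\Delta_j}^2\\
&\le-2\alpha v_j+\alpha^2\norm{\nu_j-\bar\nu}^2\le-\alpha v_j .
\end{align*}
Hence $\sum v_j\le D$. Whenever $v_j\le R$, property (\ref{normal}) gives $f(x_j)\le f(\bar x+v_j\nu_j)\le f(\bar x)+Mv_j$.
\end{proof}

\section{Comparisons}\label{s5}

The two sets in Theorem \ref{char} correspond to the sets $S_2$ and $\hat S_1$ of Ivanov \cite{iva18}. His Theorems 2.1 and 2.3 require only continuous differentiability, but they assume $\nabla f(\bar x)\ne0$. We require analyticity and allow $\nabla f(\bar x)=0$, provided that $\bar x$ is not an unconstrained minimizer. Inequality (\ref{cc}) is a quantitative form of the constancy of the normalized gradient. It stands to Ivanov's result as the cocoercivity inequality of Baillon and Haddad \cite{bai77} stands to Mangasarian's.

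Borde and Crouzeix \cite{bor90} proved that the normalized gradient of a quasiconvex function is continuous on the set where it is defined. Daniilidis and Salas \cite{dan23} studied descent curves under a regularity hypothesis on the boundaries of the sublevel sets, which they achieve by regularizing the function. Theorem \ref{main} shows that analytic functions have interior balls, away from the minimizers, without any regularization.

Ahmadi, Olshevsky, Parrilo and Tsitsiklis \cite{ahm13} proved that a polynomial of odd degree which is quasiconvex on all of $\R^n$ is a function of one linear form. Its level sets are then flat. Our theorem also covers even degrees and polynomials that are quasiconvex only on a subdomain.

Bronshtein's theorem on the Lipschitz continuity of the roots of hyperbolic polynomials (see \cite{par15}) is similar in spirit, since it too gives regularity through multiple roots. Its hypothesis, that all roots are real, is not available here. The device of working at scales where a monotone growth exponent is almost constant is familiar from the study of critical sets of elliptic equations; see, for example, \cite{che15}. Example \ref{rat} follows the idea of Newman's rational approximation of $|x|$ \cite{new64}, which places singularities at geometrically spaced scales. Theorem \ref{main} says that quasiconvex polynomials cannot produce a comparable effect.

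For Lipschitz quasiconvex functions, the normalized gradient method has the rate $O(1/\sqrt N)$ with steps that shrink with the required accuracy (Nesterov \cite{nes84}; see also \cite{haz15}). The quantity $v_j$ in the proof of Theorem \ref{alg} is taken from Nesterov's analysis. The better rate comes from (\ref{cc}), and for a polynomial the admissible step depends only on $d$, $r$ and $R$.

\end{document}
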